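\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\NN{\mathcal{N}}
\newcommand\TT{\mathcal{T}}
\newcommand\FF{\mathcal{F}}
\newcommand\QQ{\mathcal{Q}}
\newcommand\BB{\mathcal{B}}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\J{\hat J_r}
\newcommand\eps{\varepsilon}
\renewcommand\d{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A direct proof of no-gap conditions for laser paths]{A direct proof of the no-gap second-order conditions for laser paths in additive manufacturing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In laser fusion on a powder bed, the temperature solves a heat equation whose source follows the laser spot, and one optimizes both the path of the spot and the treatment time. For paths confined to a smooth, possibly non-convex region, Hmede, Paquet and Wachsmuth obtained second-order optimality conditions without gap, with a unique and square-integrable Lagrange multiplier. Their proof combines a penalization scheme with the theory of constrained optimization in Banach spaces. We give a short proof which needs neither. The multiplier is defined by a formula, its regularity comes from one test function, and the necessary condition is read off along explicit feasible parabolas. The argument requires only a $C^2$ boundary. It also shows that all stationary trajectories belong to $H^2$, which answers a question of the same authors.
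\end{abstract}
\maketitle

\section{\textbf{Introduction}}

In powder bed fusion, a laser travels over a thin layer of powder and melts the region that is to become solid. Steep temperature gradients can crack the part, so the path of the laser has to be chosen with care.

We consider the model studied by Hmede, Paquet and Wachsmuth \cite{HPW}. The layer is a bounded Lipschitz domain $\Omega\subset\R^3$. Its boundary $\Gamma$ is covered by the closures of three disjoint relatively open pieces $\Gamma_1,\Gamma_2,\Gamma_3$. The top $\Gamma_1$ is flat and is viewed as a subset of $\R^2$. The laser spot must stay in a non-empty compact set $\Gamma_S\subset\Gamma_1$, so the admissible paths are
\[
\Uad:=\{\gamma\in V;\ \gamma([0,T])\subset\Gamma_S\},\qquad V:=H^1(0,T;\R^2).
\]
A path $\gamma$ generates on $\Sigma_1:=\Gamma_1\times{]0,T[}$ the source $g_\gamma(x,t):=k(\gamma(t)-x)$, where $k(x):=a\exp(-2|x|^2/R^2)$. The temperature $y_\gamma$ solves
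\begin{equation}\label{eq:state}
\begin{cases}
\rho c\,\partial_t y-\kappa\Delta y=0 &\text{in }\Omega\times{]0,T[},\\
\kappa\partial_\nu y+hy=\mathbf 1_{\Gamma_1}g_\gamma+\mathbf 1_{\Gamma_3}hy_B &\text{on }\Gamma\times{]0,T[},\\
y(\cdot,0)=y_0 &\text{in }\Omega.
\end{cases}
\end{equation}
The problem is to minimize, over $\FF:=\Uad\times[3r,T]$, the reduced cost functional
\begin{equation}\label{eq:cost}
\begin{aligned}
\J(\gamma,\tau):={}&\frac{\lambda_Q}{2r}\int_{(\tau-r)/2}^{(\tau+r)/2}\|y_\gamma-y_Q\|_{L^2(\Omega)}^2\d t
+\frac{\lambda_\Omega}{2r}\int_{\tau-r}^{\tau}\|y_\gamma-y_\Omega\|_{L^2(\Omega)}^2\d t\\
&+\frac12\int_0^T\|\nabla y_\gamma\|_{L^2(\Omega)}^2\d t+\frac{\lambda_\gamma}{2}\int_0^T|\gamma'|^2\d t+\beta_T\tau .
\end{aligned}
\end{equation}

The main result of \cite{HPW}, Theorems 6.1 and 6.3 there, concerns smooth sets $\Gamma_S$ which need not be convex. If the Hessian of the Lagrangian at a stationary point is positive in all non-zero critical directions, then $\J$ grows quadratically on $\FF$ near that point. Conversely, at a local minimizer this Hessian is non-negative in all critical directions, and the Lagrange multiplier is unique and belongs to $L^2(0,T)\times\R$.

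The proof in \cite{HPW}, which is the only one we know of, has two parts. The first verifies the hypotheses of the abstract result \cite[Theorem 5.7]{GW}. This involves an extension of $\J$, the differentiability of a superposition operator in $H^1$, the Robinson--Zowe--Kurcyusz condition and its strict form, general theorems on existence and uniqueness of multipliers, polyhedricity, and Legendre forms. The second part yields the regularity. It constructs penalized minimizers, proves their strong convergence, bounds them in $H^2$, and identifies the limit of the penalty terms with the multiplier \cite[Theorem 3.2 and Proposition 5.8]{HPW}. This part needs local minimality, and the regularity of stationary points is posed as an open problem in \cite[Section 7]{HPW}.

Our aim is to prove the whole result directly, without quoting any theorem of optimization theory or any lemma of \cite{HPW}. The starting point is that, at a stationary point, the derivative of the cost in a direction $v\in V$ depends only on the normal component of $v$ at the times when the path touches $\partial\Gamma_S$, and does so monotonically. This gives the multiplier at once. It also leaves us free to modify $v$ at all other times. One such modification replaces the penalization, and a second one leads to the necessary condition. The regularity proof uses only stationarity, so it settles the open problem as well.

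The individual devices have classical sources. Our bound on the multiplier is of Lewy--Stampacchia type \cite{LS}; see \cite{GM} for an approach to such bounds through lattice operations. The test function behind it is the one used in the variational form of Perron's method \cite[Theorem I.2.4]{St}. Related regularity results for non-convex obstacles are known for geodesics \cite{MS}, Lagrangian systems \cite{Ca} and harmonic maps \cite{Du}. Variations along parabolas are standard \cite{BZ}, and our truncation of critical directions is a concrete counterpart of polyhedricity \cite{Mi,Ha}. For the sufficient condition we write out the usual argument by contradiction \cite[Section 3.3]{BS}. What we add is the way these are combined for the present problem.

Section \ref{sec:prelim} contains the assumptions, the definitions and three elementary lemmas. In Section \ref{sec:reg} we construct the multiplier and prove the regularity. The second-order conditions follow in Section \ref{sec:soc}. The differentiability of $\J$, which \cite{HPW} takes over from earlier work, is checked in the appendix.

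\section{\textbf{Problem setting and preliminaries}}\label{sec:prelim}

\subsection{\textbf{Standing assumptions and definitions}}
We suppose that
\[
\Gamma_S=\{x\in\R^2;\ g(x)\le0\},\qquad g\in C^2(\R^2),\qquad \nabla g\ne0\text{ on }\{g=0\}.
\]
In \cite{HPW}, $g$ is of class $C^3$. The other assumptions are those of \cite[Sections 2.1 and 2.3]{HPW}:
\begin{itemize}
\item $\rho,c,\kappa,h,a,R,\lambda_Q,\lambda_\Omega,\lambda_\gamma>0$, $\beta_T\ge0$ and $0<3r<T$;
\item $y_0\in L^2(\Omega)$ and $y_B\in H^1(0,T;L^2(\Gamma_3))$;
\item $y_Q,y_\Omega\in C([0,T];L^2(\Omega))$ are of class $C^1$ on $[r,2T/3]$ and on $[2r,T]$, respectively.
\end{itemize}

We write $\xi=(\gamma,\tau)$ for points and $d=(v,\sigma)$ for directions in $V\times\R$, with $\|d\|^2:=\|v\|_{L^2}^2+\|v'\|_{L^2}^2+\sigma^2$. Local minimality refers to this norm. We freely use that $H^1(0,T)$ is an algebra with continuous multiplication, that it embeds compactly into $C([0,T])$, and that it is stable under taking positive parts, with $(w_+)'=\mathbf 1_{\{w>0\}}w'$.

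The tangent cone $\TT_U(x)$ is the closed cone of all limits of sequences $(d_j)$ such that $x+s_jd_j\in U$ for some $s_j\to0^+$. For convex $U$, its polar is the normal cone $\NN_U(x)$, which consists of the continuous linear forms that are non-positive on $U-x$. With $K:=\{w\in H^1(0,T);\ w\le0\}$, the constraint $\gamma\in\Uad$ reads $g\circ\gamma\in K$.

\begin{definition}
Let $\bar\xi=(\bar\gamma,\bar\tau)\in\FF$. We call $\bar\xi$ stationary if
\begin{equation}\label{eq:stat}
D_\gamma\J(\bar\xi)v\ge0\quad\forall v\in\TT_{\Uad}(\bar\gamma),\qquad
D_\tau\J(\bar\xi)(\tau-\bar\tau)\ge0\quad\forall\tau\in[3r,T].
\end{equation}
A Lagrange multiplier at $\bar\xi$ is a pair $(\bar\lambda,\bar\mu)\in\NN_K(g\circ\bar\gamma)\times\NN_{[3r,T]}(\bar\tau)\subset H^1(0,T)^\star\times\R$ with
\begin{equation}\label{eq:kkt}
D_\gamma\J(\bar\xi)v+\langle\bar\lambda,\nabla g(\bar\gamma)\cdot v\rangle=0\quad\forall v\in V,\qquad D_\tau\J(\bar\xi)+\bar\mu=0 .
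\end{equation}
The critical cone at $\bar\xi$ is
\[
C(\bar\xi):=\{d=(v,\sigma)\in V\times\TT_{[3r,T]}(\bar\tau);\ \nabla g(\bar\gamma)\cdot v\in\TT_K(g\circ\bar\gamma),\ D\J(\bar\xi)d=0\}.
\]
\end{definition}

Passing to the limit in difference quotients shows that local minimizers are stationary.

\subsection{\textbf{The derivatives of the reduced cost functional}}
The weak form of \eqref{eq:state} is $\dot y+\BB y=\phi$, $y(0)=y_0$, where, for $\eta\in H^1(\Omega)$,
\begin{align*}
\rho c\,\langle\BB y,\eta\rangle&=\kappa\int_\Omega\nabla y\cdot\nabla\eta\d x+h\int_\Gamma y\eta\d S,\\
\rho c\,\langle\phi,\eta\rangle&=\int_{\Gamma_1}g_\gamma\eta\d S+h\int_{\Gamma_3}y_B\eta\d S .
\end{align*}
By the standard linear theory \cite[Chapter XVIII]{DL}, this equation has a unique solution in $L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$ for any data $(\phi,y_0)\in L^2(0,T;H^1(\Omega)^\star)\times L^2(\Omega)$, and the solution operator is linear and continuous. The functional $\J$ is of class $C^2$ on $V\times[3r,T]$, with one-sided derivatives in $\tau$ at the endpoints; see the appendix. Beyond this, we need only two of its properties.

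\begin{lemma}\label{lem:cost}
Let $\bar\xi=(\bar\gamma,\bar\tau)\in\FF$. There is $P\in L^2(0,T;\R^2)$ such that
\begin{equation}\label{eq:ell}
\ell(v):=D_\gamma\J(\bar\xi)v=\int_0^T(\lambda_\gamma\bar\gamma'\cdot v'+P\cdot v)\d t\qquad\forall v\in V.
\end{equation}
Moreover, $d\mapsto D^2\J(\bar\xi)[d]^2-\lambda_\gamma\|d\|^2$ is weakly sequentially continuous on $V\times\R$.
\end{lemma}

\begin{proof}
The quantity $F(\gamma):=\J(\gamma,\bar\tau)-\frac{\lambda_\gamma}{2}\|\gamma'\|_{L^2}^2$ is a continuous quadratic polynomial in $g_\gamma\in L^2(\Sigma_1)$. All derivatives of $k$ are bounded, so $\gamma\mapsto g_\gamma$ is smooth from $C([0,T];\R^2)$ to $C(\bar\Sigma_1)$, with derivative $v\mapsto\nabla k(\bar\gamma(t)-x)\cdot v(t)$ at $\bar\gamma$. Hence $DF(\bar\gamma)$ is bounded for the $L^2$-norm, which gives \eqref{eq:ell}, and $D^2F(\bar\gamma)$ is bounded for the supremum norm. The form in the second claim equals
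\[
D^2F(\bar\gamma)[v]^2-\lambda_\gamma\|v\|_{L^2}^2+2\sigma D_{\gamma\tau}\J(\bar\xi)v+\sigma^2\big(D_{\tau\tau}\J(\bar\xi)-\lambda_\gamma\big).
\]
Each term is weakly sequentially continuous, since weakly convergent sequences in $V$ converge uniformly and $D_{\gamma\tau}\J(\bar\xi)\in V^\star$.
\end{proof}

\subsection{\textbf{Feasible parabolas and tangent cones}}
Given $\bar\gamma\in\Uad$, we set
\[
u:=g\circ\bar\gamma\le0,\qquad n:=\nabla g\circ\bar\gamma\in V,\qquad q(v):=v^\top\nabla^2g(\bar\gamma)\,v .
\]
Then $u'=n\cdot\bar\gamma'$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
g(\bar\gamma+v)=u+n\cdot v+\tfrac12q(v)+o(\|v\|_\infty^2)\qquad\text{uniformly on }[0,T].
\end{equation}
The contact set $A:=\{t\in[0,T];\ u(t)=0\}$ is compact, and possibly empty. By ``near $A$'' we mean on a relatively open subset of $[0,T]$ containing $A$. We choose $m>0$ with $|n|^2>m$ on $A$ and put
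\[
b:=\frac1{\max(|n|^2,m)}\in H^1(0,T),\qquad e:=bn\in V,
\]
so that $n\cdot e=1$ near $A$.

\begin{lemma}\label{lem:arc}
Let $v,z\in V$ satisfy $n\cdot v\le0$ near $A$ and $q(v)+n\cdot z<0$ on $A$. Then $\bar\gamma+sv+\frac{s^2}2z\in\Uad$ for all small $s>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, uniformly on $[0,T]$,
\[
g\big(\bar\gamma+sv+\tfrac{s^2}2z\big)=u+s\,n\cdot v+\tfrac{s^2}2\big(q(v)+n\cdot z\big)+o(s^2).
\]
There are $\delta>0$ and a relatively open set $O\supset A$ on which $n\cdot v\le0$ and $q(v)+n\cdot z\le-\delta$. On the compact set $[0,T]\setminus O$, the function $u$ stays below a negative constant. So for small $s>0$ the right-hand side is negative on both sets.
\end{proof}

\begin{lemma}\label{lem:cones}
We have
\[
\TT_{\Uad}(\bar\gamma)=\{v\in V;\ n\cdot v\le0\text{ on }A\},\qquad
\TT_K(u)=\{w\in H^1(0,T);\ w\le0\text{ on }A\}.
\]
\end{lemma}

\begin{proof}
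If $\bar\gamma+s_jv_j\in\Uad$ with $s_j\to0^+$ and $v_j\to v$ uniformly, then
\begin{equation}\label{eq:lin}
n\cdot v=\lim_{j\to\infty}g(\bar\gamma+s_jv_j)/s_j\le0\qquad\text{on }A.
\end{equation}
Conversely, let $n\cdot v\le0$ on $A$. Lemma \ref{lem:arc}, applied to the pair $(0,v-\eps e)$, shows that $v-\eps e$ is tangent for every $\eps>0$. Hence so is $v$.

Elements of $\TT_K(u)$ are uniform limits of functions that are non-positive on $A$. Conversely, if $w\le0$ on $A$, then $w-\eps<0$ near $A$, so $u+s(w-\eps)\in K$ for small $s>0$. We let $\eps\to0$ again.
\end{proof}

\section{\textbf{Multipliers and higher regularity for stationary points}}\label{sec:reg}

\begin{theorem}\label{thm:reg}
At every stationary point $\bar\xi=(\bar\gamma,\bar\tau)$ there is exactly one Lagrange multiplier $(\bar\lambda,\bar\mu)$. Moreover, $\bar\lambda\in L^2(0,T)$, $\bar\gamma\in H^2(0,T;\R^2)$, and
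\begin{equation}\label{eq:ode}
\lambda_\gamma\bar\gamma''=P+\bar\lambda n,\qquad\bar\gamma'(0)=\bar\gamma'(T)=0 .
\end{equation}
\end{theorem}

\begin{proof}
\underline{First step}: existence and uniqueness. By \eqref{eq:stat} and Lemma \ref{lem:cones}, all $v,\tilde v\in V$ satisfy
\begin{equation}\label{eq:mono}
n\cdot v\le n\cdot\tilde v\ \text{ on }A\quad\Longrightarrow\quad-\ell(v)\le-\ell(\tilde v).
\end{equation}
In particular, $\ell(v)$ depends only on the values of $n\cdot v$ on $A$. We define
\begin{equation}\label{eq:mult}
\langle\bar\lambda,w\rangle:=-\ell(we)\quad\text{for }w\in H^1(0,T),\qquad\bar\mu:=-D_\tau\J(\bar\xi).
\end{equation}
Then $\bar\lambda\in\NN_K(u)$ by \eqref{eq:mono} and Lemma \ref{lem:cones}, and $\bar\mu\in\NN_{[3r,T]}(\bar\tau)$ by \eqref{eq:stat}. Since $n\cdot e=1$ on $A$, we have $\ell((n\cdot v)e)=\ell(v)$, so \eqref{eq:kkt} holds.

Now let $(\lambda,\mu)$ be any multiplier. Clearly $\mu=\bar\mu$. By Lemma \ref{lem:cones}, $\lambda$ annihilates all functions that vanish on $A$. Therefore $\langle\lambda,w\rangle=\langle\lambda,n\cdot(we)\rangle=-\ell(we)$, that is, $\lambda=\bar\lambda$.

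\underline{Second step}: $\bar\lambda$ is a function. Put $f:=-P\cdot n-\lambda_\gamma\bar\gamma'\cdot n'\in L^1(0,T)$. From \eqref{eq:ell} and $u'=n\cdot\bar\gamma'$ we get
\[
-\ell(wn)=\int_0^T(fw-\lambda_\gamma u'w')\d t\qquad\forall w\in H^1(0,T).
\]
Given $w$ and $\eps>0$, consider the test function $w_\eps:=(w+u/\eps)_+$. It satisfies $w\le w_\eps$ on $A$ and $0\le w_\eps\le|w|$ on $[0,T]$. By Young's inequality,
\[
-u'w_\eps'=\mathbf 1_{\{w_\eps>0\}}\big(-u'w'-|u'|^2/\eps\big)\le\tfrac\eps4|w'|^2 .
\]
Thus \eqref{eq:mono} yields
\[
-\ell(wn)\le-\ell(w_\eps n)\le\|fw\|_{L^1}+\tfrac{\eps\lambda_\gamma}4\|w'\|_{L^2}^2 .
\]
We let $\eps\to0$ and replace $w$ by $\pm bw$ to obtain $|\langle\bar\lambda,w\rangle|\le\|bfw\|_{L^1}$. So $bfw\mapsto\langle\bar\lambda,w\rangle$ is a well-defined linear form of norm at most one on a subspace of $L^1(0,T)$. By the Hahn--Banach theorem and $(L^1)^\star=L^\infty$, the multiplier $\bar\lambda$ is a function, and
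\begin{equation}\label{eq:LS}
|\bar\lambda|\le b|f|\le|f|/m\qquad\text{a.e. in }[0,T].
\end{equation}

\underline{Third step}: square integrability. The first equation in \eqref{eq:kkt} now reads
\[
\int_0^T\big(\lambda_\gamma\bar\gamma'\cdot v'+(P+\bar\lambda n)\cdot v\big)\d t=0\qquad\forall v\in V,
\]
with $P+\bar\lambda n$ integrable. Hence $\bar\gamma'$ is absolutely continuous, and integration by parts gives \eqref{eq:ode}. In particular $\bar\gamma'$ is bounded, so $f\in L^2(0,T)$. Then $\bar\lambda$ is square-integrable by \eqref{eq:LS}, and so is $\bar\gamma''$ by \eqref{eq:ode}.
\end{proof}

\begin{remark}
In \cite{HPW}, a feasible point is called stationary if it has a Lagrange multiplier. By Lemma \ref{lem:cones}, such a point satisfies \eqref{eq:stat}. The two notions therefore agree, and Theorem \ref{thm:reg} answers the question of \cite[Section 7]{HPW} in the affirmative.
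\end{remark}

\section{\textbf{No-gap second-order optimality conditions}}\label{sec:soc}

Let $\bar\xi$ be stationary, with multiplier $(\bar\lambda,\bar\mu)$. The Lagrangian and its Hessian at $\bar\xi$ are
\[
L(\xi):=\J(\xi)+\int_0^T\bar\lambda\,g(\gamma)\d t+\bar\mu\tau,\qquad
\QQ(d):=D^2\J(\bar\xi)[d]^2+\int_0^T\bar\lambda\,q(v)\d t .
\]
In the notation of \cite{HPW}, $\QQ(d)=D^2_{(\gamma,\tau)}L(\bar\gamma,\bar\tau,\bar\lambda,\bar\mu)[v,\sigma]^2$. We begin with the sufficient condition.

\begin{theorem}\label{thm:suff}
Let $\bar\xi$ be a stationary point such that $\QQ(d)>0$ for all $d\in C(\bar\xi)\setminus\{0\}$. Then there are $\alpha,\eps>0$ with
\[
\J(\xi)\ge\J(\bar\xi)+\frac\alpha2\|\xi-\bar\xi\|^2\qquad\text{for all }\xi\in\FF\text{ with }\|\xi-\bar\xi\|\le\eps .
\]
Thus $\bar\xi$ is a strict local minimizer.
\end{theorem}

\begin{proof}
Otherwise there are points $\xi_j=\bar\xi+s_jd_j\in\FF$ with $\|d_j\|=1$, $s_j\to0^+$ and
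\begin{equation}\label{eq:bad}
\J(\xi_j)-\J(\bar\xi)\le s_j^2/j .
\end{equation}
Along a subsequence, $d_j=(v_j,\sigma_j)$ converges weakly to some $d=(v,\sigma)$ with $\|d\|\le1$, and $v_j\to v$ uniformly. Then $\sigma\in\TT_{[3r,T]}(\bar\tau)$, and $n\cdot v\le0$ on $A$ by \eqref{eq:lin}. Dividing \eqref{eq:bad} by $s_j$ gives $D\J(\bar\xi)d\le0$ in the limit. By Lemma \ref{lem:cones} and \eqref{eq:stat}, equality holds and $d\in C(\bar\xi)$.

Next, \eqref{eq:taylor}, \eqref{eq:kkt} and the definition of the normal cones give
\[
\tfrac12s_j^2\,\QQ(d_j)+o(s_j^2)=L(\xi_j)-L(\bar\xi)\le\J(\xi_j)-\J(\bar\xi)\le s_j^2/j .
\]
Using Lemma \ref{lem:cost} and the uniform convergence $q(v_j)\to q(v)$, we conclude that
\[
0\ge\lim_{j\to\infty}\QQ(d_j)=\QQ(d)+\lambda_\gamma(1-\|d\|^2).
\]
Both terms on the right are non-negative. The first is positive if $d\ne0$, and the second is positive if $d=0$. This is a contradiction.
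\end{proof}

The necessary condition involves the same form on the same cone.

\begin{theorem}\label{thm:nec}
Let $\bar\xi$ be a local minimizer of $\J$ on $\FF$. Then $\bar\xi$ has exactly one Lagrange multiplier, this multiplier lies in $L^2(0,T)\times\R$, and
\[
\QQ(d)\ge0\qquad\text{for all }d\in C(\bar\xi).
\]
\end{theorem}

\begin{proof}
The claims on the multiplier are part of Theorem \ref{thm:reg}. Let $d=(v,\sigma)\in C(\bar\xi)$. By Lemma \ref{lem:cones}, $w:=n\cdot v$ is non-positive on $A$. For $\eps>0$ we set
\[
v_\eps:=v-\min(w_+,\eps)\,e,\qquad d_\eps:=(v_\eps,\sigma).
\]
These directions have three properties.
\begin{itemize}
\item On $A$ we have $v_\eps=v$. Hence $D\J(\bar\xi)d_\eps=D\J(\bar\xi)d=0$ by \eqref{eq:mono}.
\item Near $A$ we have $w<\eps$ and $n\cdot e=1$. Hence $n\cdot v_\eps=w-w_+\le0$ near $A$.
\item As $\eps\to0$, the function $\min(w_+,\eps)$ tends to zero uniformly, and its derivative $\mathbf 1_{\{0<w\le\eps\}}w'$ tends to zero in $L^2(0,T)$ by dominated convergence. Hence $d_\eps\to d$.
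\end{itemize}
Fix $\eps$ and choose, by the Weierstrass theorem, a polynomial $\psi$ with $q(v_\eps)<\psi<q(v_\eps)+\eps$ on $[0,T]$. By Lemma \ref{lem:arc}, and since $\sigma\in\TT_{[3r,T]}(\bar\tau)$, the point
\[
\xi_s:=\big(\bar\gamma+sv_\eps-\tfrac{s^2}2\psi e,\ \bar\tau+s\sigma\big)
\]
is feasible for small $s>0$. Local minimality, Taylor's formula and \eqref{eq:mult} now give
\begin{align*}
0\le\lim_{s\to0^+}\frac{\J(\xi_s)-\J(\bar\xi)}{s^2/2}
&=D^2\J(\bar\xi)[d_\eps]^2-\ell(\psi e)\\
&=D^2\J(\bar\xi)[d_\eps]^2+\int_0^T\bar\lambda\psi\d t
\le\QQ(d_\eps)+\eps\|\bar\lambda\|_{L^1}.
\end{align*}
Since $\QQ$ is continuous, letting $\eps\to0$ proves $\QQ(d)\ge0$.
\end{proof}

\section{\textbf{Appendix}}

The following statement is not new. It is quoted in \cite[Section 2.3]{HPW} from the paper that introduced the model (reference [11] there). We prove it so that nothing above depends on either paper.

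\begin{proposition}
The functional $\J$ is of class $C^2$ on $V\times[3r,T]$.
\end{proposition}

\begin{proof}
Since all derivatives of $k$ are bounded, the functions $k(\gamma(t)-x)$ and $\nabla k(\gamma(t)-x)$ depend smoothly on $\gamma\in V$ in the supremum norm on $\bar\Sigma_1$. As $\partial_tg_\gamma=\nabla k(\gamma(t)-x)\cdot\gamma'(t)$, the map $\gamma\mapsto g_\gamma$ is smooth from $V$ to $H^1(0,T;L^2(\Gamma_1))$. Hence $\gamma\mapsto\phi$ is smooth with values in $H^1(0,T;H^1(\Omega)^\star)$. In particular, $\gamma\mapsto y_\gamma\in L^2(0,T;H^1(\Omega))$ is smooth, and so is the second line of \eqref{eq:cost}.

The operator $\BB$ is symmetric and coercive. Let $\zeta$ solve $\dot\zeta+\BB\zeta=\dot\phi$, $\zeta(0)=0$. Then
\[
y_\gamma(t)=\BB^{-1}\phi(0)+\exp(-t\BB)\big(y_0-\BB^{-1}\phi(0)\big)+\int_0^t\zeta(s)\d s,
\]
because the right-hand side solves the state equation. Here $\zeta\in C([0,T];L^2(\Omega))$ depends linearly and continuously on $\dot\phi$. By the spectral theorem, the semigroup maps initial values in $L^2(\Omega)$ continuously into $C^1([r,T];L^2(\Omega))$. So $\gamma\mapsto y_\gamma$ is smooth from $V$ to $C^1([r,T];L^2(\Omega))$.

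It follows that, with $I:=[2r,T]$, the function
\[
\Phi_\gamma(t):=\int_{2r}^t\|y_\gamma(s)-y_\Omega(s)\|_{L^2(\Omega)}^2\d s
\]
depends smoothly on $\gamma$ as an element of $C^2(I)$. The evaluation $(\Phi,t)\mapsto\Phi(t)$ is of class $C^2$ on $C^2(I)\times I$. Indeed, its partial derivatives are the Dirac functional $\delta_t\in C^2(I)^\star$ and $\Phi'(t)$, and both are $C^1$ functions of $(\Phi,t)$ by Taylor's formula. Therefore the second term of \eqref{eq:cost}, a multiple of $\Phi_\gamma(\tau)-\Phi_\gamma(\tau-r)$, is of class $C^2$. The same argument applies to the first term, with $y_Q$ and the interval $[r,2T/3]$, which contains $(\tau\pm r)/2$.
\end{proof}

\end{document}
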